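\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\bias}{\mathrm{Bias}}
\newcommand{\transp}{\mathsf{T}}
\newcommand{\Dd}{\mathcal{D}_d}
\newcommand{\Dp}{\mathcal{D}_d^{+}}

\title{A Short Regret Analysis for Online Learning of Quantum States with the Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tseng, Chen, Xiao, and Li proved that the VB-FTRL algorithm learns $d$-dimensional quantum states under the logarithmic loss with regret $O(d^2 \log(d+T))$ over $T$ rounds, solving one convex program over density matrices per round.
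We give a short, self-contained proof for the same algorithm with the same parameters.
The argument takes place on the line segment between two states.
There, the Cauchy--Binet formula shows that the volumetric barrier is convex, and a single Rayleigh quotient shows that the growth of the potential pays for each round's loss.
The proof needs no VB-convexity, no theory of self-concordance, and no formula for any derivative of the volumetric barrier.
\end{abstract}

\section{Introduction} \label{sec_intro}

The states of a $d$-dimensional quantum system form the set $\Dd$ of \emph{density matrices}, that is, of Hermitian matrices $\rho \in \mathbb{C}^{d \times d}$ with $\rho \geq 0$ and $\tr \rho = 1$.
Online learning of quantum states with the logarithmic loss (LL-OLQS) is a game in which the following happens for $t = 1, \ldots, T$.
\begin{enumerate}
\item Physicist chooses a state $\rho_t \in \Dd$.
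\item Having seen $\rho_t$, Reality chooses a nonzero Hermitian matrix $A_t \geq 0$.
\item Physicist pays $f_t(\rho_t)$, where $f_t(\rho) \coloneqq -\log \tr(A_t \rho)$.
\end{enumerate}
A strategy of Physicist is judged by the worst-case value of
\[
\regret_T \coloneqq \sum_{t=1}^T f_t(\rho_t) - \min_{\rho \in \Dd} \sum_{t=1}^T f_t(\rho).
\]

With diagonal matrices, this is the portfolio selection problem of \citet{Cover1991}.
His algorithm has regret $O(d \log T)$, and its quantum version has regret $O(d^2 \log T)$ \citep{Zimmert2022}, but both compute a high-dimensional integral in every round.
For portfolios, \citet{Jezequel2022} replaced the integral with a convex program.
Their algorithm, VB-FTRL, is follow-the-regularized-leader with the volumetric barrier (VB) of \citet{Vaidya1996} added to the regularizer.
\citet{Tseng2023} carried it over to density matrices and obtained the following result.

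\begin{theorem}[{\citet[Theorem 1.1]{Tseng2023}}] \label{thm_main}
In LL-OLQS, Physicist can guarantee $\regret_T = O(d^2 \log(d+T))$ by solving one semidefinite program per round.
\end{theorem}

Sections \ref{sec_vb} and \ref{sec_proof} contain a complete new proof of this theorem.
The algorithm and its parameters are unchanged, and so is the cost of a round.
As in \citep{Tseng2023}, a semidefinite program here means the minimization of an explicit convex function over $\Dd$.
For readers who reserve that term for a linear objective under linear matrix inequalities, Appendix \ref{app_sdp} proves the theorem in that sense too, with a different algorithm.
The main text does not depend on it.

The original proof has two laborious parts.
The first is the convexity of the VB.
\citet{Tseng2023} introduce VB-convexity, an inequality among derivatives of orders two, three, and four, develop its calculus, and verify it for the log-determinant by trace inequalities.
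We use instead that convexity concerns only two states at a time, and that two states can be diagonalized together by a congruence.
On the segment between them, the Hessian is a sum of fixed rank-one matrices with log-convex weights, so its determinant is log-convex.

The second part is the analysis of a round.
Following \citet{Jezequel2022}, the original proof evaluates the increase of the VB at the \emph{old} iterate.
It must then control the move to the new iterate, which requires the gradient of that increase, bounds in dual local norms, and self-concordance.
We evaluate the increase at the \emph{new} iterate.
Then only its value is needed, and testing the Hessian in the direction of the move bounds this value from below.

The potential, its telescoping, the use of convexity to discard the curvature of the VB, and the smoothing of the comparator all come from \citep{Jezequel2022,Tseng2023}.
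Diagonalizing along a line is the textbook treatment of the log-determinant \citep[Section 3.1.5]{Boyd2004}.
The Cauchy--Binet argument for log-convexity is also standard, for instance in work on the Brascamp--Lieb inequality \citep{Barthe1998}.
Our contribution is the reduction of the quantum VB to that argument and the proof of the one-round inequality, Lemma \ref{lem_step}.

We close with two recent developments.
For portfolios, \citet{Jouanne2026} modify the volumetric potential to make the cost of a round independent of $T$.
Their Lemma 2.3, proved by differentiating the log-determinant twice, contains classical counterparts of Corollary \ref{cor_convex} and inequality \eqref{eq_growth} below.
For LL-OLQS, \citet{Li2026} rule out regret $O(d^\gamma \log T)$ for every $\gamma < 2$, so the power of $d$ in Theorem \ref{thm_main} is the right one.

\subsection{Notation}

Let $\Dp$ be the set of positive definite matrices in $\Dd$.
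The symbols $M^\transp$, $M^*$, and $\vect(M)$ stand for the transpose, the adjoint, and the column-by-column vectorization of $M$, and $\otimes$ is the Kronecker product.
For Hermitian $M$ and $U$,
\begin{equation} \label{eq_vec}
\begin{aligned}
\vect(M)^* \vect(U) &= \tr(MU), \\
\vect(U)^* (M^\transp \otimes M) \vect(U) &= \tr(MUMU).
\end{aligned}
\end{equation}
For $x > -1$, put
\begin{equation} \label{eq_omega}
\omega(x) \coloneqq x - \log(1+x) = \int_0^1 \frac{s x^2}{1+sx} \, \mathrm{d}s \geq \frac{x^2}{2(1+|x|)}.
\end{equation}
The function $\omega$ is increasing on $[0,\infty)$, and $\omega(0) = \omega'(0) = 0$.

\section{Convexity of the Volumetric Barrier} \label{sec_vb}

Fix $\lambda > 0$.
For $t \geq 0$ and $\rho \in \Dp$, define
\begin{align*}
L_t(\rho) &\coloneqq \sum_{\tau=1}^t f_\tau(\rho) - \lambda \log\det\rho, \\
H_t(\rho) &\coloneqq \sum_{\tau=1}^t \frac{\vect(A_\tau)\vect(A_\tau)^*}{(\tr(A_\tau \rho))^2} + \lambda \, (\rho^{-1})^\transp \otimes \rho^{-1}, \\
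V_t(\rho) &\coloneqq \frac{1}{2} \log\det H_t(\rho).
\end{align*}
The $d^2 \times d^2$ matrix $H_t$ is the Hessian of $L_t$, although we use only the displayed formula, and $V_t$ is the VB.
Since $\rho^{-1} \geq I$,
\begin{equation} \label{eq_monotone}
\lambda I \leq H_0(\rho) \leq H_1(\rho) \leq \cdots.
\end{equation}

\begin{lemma} \label{lem_segment}
Let $\rho, \sigma \in \Dp$, $U \coloneqq \sigma - \rho$, and $\rho(s) \coloneqq \rho + sU$ for $0 \leq s \leq 1$.
Let $x_1, \ldots, x_d$ be the eigenvalues of $\rho^{-1/2} U \rho^{-1/2}$, and let $y_\tau \coloneqq \tr(A_\tau U) / \tr(A_\tau \rho)$.
Then $-1 < \min_i x_i \leq y_\tau \leq \max_i x_i$, and there are vectors $a_\tau$ and $w_{ij}$, independent of $s$, such that
\begin{gather}
L_t(\rho(s)) = L_t(\rho) - \sum_{\tau=1}^t \log(1+sy_\tau) - \lambda \sum_{i=1}^d \log(1+sx_i), \label{eq_L} \\
H_t(\rho(s)) = \sum_{\tau=1}^t \frac{a_\tau a_\tau^*}{(1+sy_\tau)^2} + \lambda \sum_{i,j=1}^d \frac{w_{ij} w_{ij}^*}{(1+sx_i)(1+sx_j)}, \label{eq_H} \\
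\vect(U)^* H_t(\sigma) \vect(U) = \sum_{\tau=1}^t \frac{y_\tau^2}{(1+y_\tau)^2} + \lambda \sum_{i=1}^d \frac{x_i^2}{(1+x_i)^2}. \label{eq_form}
\end{gather}
\end{lemma}

\begin{proof}
Let $X \coloneqq \rho^{-1/2} U \rho^{-1/2}$.
Then
\[
\rho(s) = \rho^{1/2} (I + sX) \rho^{1/2}, \qquad \tr(A_\tau \rho(s)) = (1+sy_\tau) \tr(A_\tau \rho).
\]
As $\sigma$ is positive definite, every $x_i$ exceeds $-1$.
The bounds on $y_\tau$ follow from $(\min_i x_i) \rho \leq U \leq (\max_i x_i) \rho$ and $A_\tau \geq 0$, and the display gives \eqref{eq_L}.

Take an orthonormal eigenbasis $(e_i)$ of $X$ and set $v_i \coloneqq \rho^{-1/2} e_i$.
Then
\[
\rho(s)^{-1} = \sum_{i=1}^d \frac{v_i v_i^*}{1+sx_i},
\]
which gives \eqref{eq_H} with $w_{ij} \coloneqq \overline{v_i} \otimes v_j$ and $a_\tau \coloneqq \vect(A_\tau) / \tr(A_\tau \rho)$.
Finally, $\sigma^{-1} U = \rho^{-1/2} (I+X)^{-1} X \rho^{1/2}$ has eigenvalues $x_i / (1+x_i)$, so \eqref{eq_vec} gives \eqref{eq_form}.
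\end{proof}

\begin{corollary} \label{cor_convex}
Both $L_t$ and $V_t$ are convex on $\Dp$.
\end{corollary}

\begin{proof}
For $L_t$, this is clear from \eqref{eq_L}.
By \eqref{eq_H}, we have $H_t(\rho(s)) = \sum_k c_k(s) g_k g_k^*$ with fixed vectors $g_k$ and positive log-convex functions $c_k$.
The Cauchy--Binet formula gives
\[
\det H_t(\rho(s)) = \sum_{|S| = d^2} \lvert \det G_S \rvert^2 \prod_{k \in S} c_k(s),
\]
where $G_S$ is the matrix with columns $g_k$, $k \in S$.
Products of log-convex functions are log-convex, and so are sums, by H\"older's inequality.
Hence $V_t(\rho(s))$ is convex in $s$.
\end{proof}

\section{Proof of Theorem \ref{thm_main}} \label{sec_proof}

\subsection{Algorithm} \label{sec_alg}

As in \citep{Tseng2023}, take $\lambda = 300$ and $\mu = 10$.
In round $t$, VB-FTRL plays\footnote{In \citep{Tseng2023}, the term $\mu V_0$ is left out of $P_0$. Since $V_0(\rho)$ is a constant minus $d \log\det\rho$, both conventions give $\rho_1 = I/d$.}
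\[
\rho_t \in \argmin_{\rho \in \Dd} P_{t-1}(\rho), \qquad P_t \coloneqq L_t + \mu V_t,
\]
where $P_t \coloneqq +\infty$ at singular states.
By Corollary \ref{cor_convex}, this is a convex program over $\Dd$.
The functions $f_\tau$ and $V_t$ are bounded below on $\Dp$, so $P_t(\rho) \to \infty$ as $\det\rho \to 0$, and the minimum is attained in $\Dp$.

\subsection{Regret Analysis} \label{sec_analysis}

Theorem \ref{thm_main} now reduces to the following explicit bound.

\begin{theorem} \label{thm_regret}
For all $d, T \geq 1$ and every play of Reality, VB-FTRL satisfies
\[
\regret_T \leq (15 d^2 + 300 d) \log(T+d) + d.
\]
\end{theorem}

By telescoping,
\[
\regret_T = \bias_T + \sum_{t=1}^T \bigl( f_t(\rho_t) + P_{t-1}(\rho_t) - P_t(\rho_{t+1}) \bigr),
\]
where
\[
\bias_T \coloneqq P_T(\rho_{T+1}) - P_0(\rho_1) - \min_{\rho \in \Dd} \sum_{t=1}^T f_t(\rho).
\]
Lemma \ref{lem_bias} bounds $\bias_T$, and Lemma \ref{lem_step} shows that no term of the sum over rounds is positive.

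\subsubsection{Bounding the Bias}

\begin{lemma} \label{lem_bias}
We have $\bias_T \leq (15 d^2 + 300 d) \log(T+d) + d$.
\end{lemma}

\begin{proof}
Let $\rho^\star$ minimize $\sum_t f_t$ over $\Dd$, and put $\sigma \coloneqq (T\rho^\star + I)/(T+d) \in \Dp$.
Then
\begin{equation} \label{eq_comparator}
\sigma \geq \frac{I}{T+d}, \qquad \sum_{t=1}^T \bigl( f_t(\sigma) - f_t(\rho^\star) \bigr) \leq T \log\Bigl(1 + \frac{d}{T}\Bigr) \leq d.
\end{equation}
The first inequality gives $\lVert \vect(A_t) \rVert_2 \leq \tr A_t \leq (T+d) \tr(A_t \sigma)$, and therefore
\[
H_T(\sigma) \leq (T+\lambda)(T+d)^2 I \leq \lambda (T+d)^3 I.
\]
It follows that
\[
P_T(\rho_{T+1}) \leq P_T(\sigma) \leq \sum_{t=1}^T f_t(\rho^\star) + d + \lambda d \log(T+d) + 5 d^2 \log\bigl(\lambda (T+d)^3\bigr).
\]
Now subtract $P_0(\rho_1)$, which is at least $5 d^2 \log\lambda$ by \eqref{eq_monotone} and $L_0 \geq 0$.
\end{proof}

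\subsubsection{Bounding the Loss of One Round}

\begin{lemma} \label{lem_step}
For every $t \geq 1$ and $\sigma \in \Dp$, we have $f_t(\rho_t) + P_{t-1}(\rho_t) \leq P_t(\sigma)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem_segment} with $\rho = \rho_t$.
Let $(z_k)$ be the list consisting of $y_1, \ldots, y_{t-1}$ and $\lambda = 300$ copies of each $x_i$.
Put
\[
y \coloneqq y_t, \qquad D \coloneqq \sum_k \omega(z_k), \qquad N \coloneqq \sum_k \frac{z_k^2}{(1+z_k)^2}.
\]
By \eqref{eq_L}, the function $\varphi(s) \coloneqq P_{t-1}(\rho(s)) - \sum_k \omega(s z_k)$ differs from $\mu V_{t-1}(\rho(s))$ by an affine function, so it is convex.
Also, $\varphi'(0) \geq 0$, because $\rho_t$ minimizes $P_{t-1}$ and $\omega'(0) = 0$.
Hence $\varphi(1) \geq \varphi(0)$, that is,
\begin{equation} \label{eq_growth}
P_{t-1}(\sigma) - P_{t-1}(\rho_t) \geq D.
\end{equation}
Since $P_t = P_{t-1} + f_t + \mu (V_t - V_{t-1})$ and $f_t(\rho_t) - f_t(\sigma) = \log(1+y)$, it suffices to prove
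\begin{equation} \label{eq_goal}
D + 5 \log \frac{\det H_t(\sigma)}{\det H_{t-1}(\sigma)} \geq \log(1+y).
\end{equation}
Both terms on the left are nonnegative, so \eqref{eq_goal} holds if $D \geq y$.

Suppose that $D < y$.
Then $0 < y \leq \max_i x_i$; in particular, $N > 0$.
By \eqref{eq_omega},
\[
\frac{150 y^2}{1+y} \leq 300 \, \omega(y) \leq D < y,
\]
so $y < 1/149$.
Thus $\omega(z_k) \leq D < 1/60$ for every $k$, and \eqref{eq_omega} forces $|z_k| \leq 1/5$.
Using \eqref{eq_omega} once more,
\[
N \leq \frac{25}{16} \sum_k z_k^2 \leq \frac{25}{16} \cdot \frac{12}{5} \, D \leq 4y.
\]
By \eqref{eq_monotone}, all eigenvalues of $H_{t-1}(\sigma)^{-1} H_t(\sigma)$ are at least $1$.
Their product is therefore at least the largest of them, which is the maximum of the Rayleigh quotient $u^* H_t(\sigma) u / u^* H_{t-1}(\sigma) u$.
Taking $u = \vect(\sigma - \rho_t)$ and applying \eqref{eq_form}, we get
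\[
\frac{\det H_t(\sigma)}{\det H_{t-1}(\sigma)} \geq 1 + \frac{y^2}{(1+y)^2 N} \geq 1 + \frac{y}{4(1+y)^2} \geq 1 + \frac{y}{5}.
\]
As $(1 + y/5)^5 \geq 1 + y$, inequality \eqref{eq_goal} follows.
\end{proof}

Taking $\sigma = \rho_{t+1}$ completes the proof of Theorems \ref{thm_regret} and \ref{thm_main}.

\begin{remark}
Approximate minimizers suffice.
If $P_{t-1}(\sigma) \leq P_{t-1}(\rho_t) + T^{-2}$, then \eqref{eq_growth} and \eqref{eq_omega} give $|x_i| \leq 1/(2T)$ for all $i$, so $\sigma \geq (1 - 1/(2T)) \rho_t$.
Playing such a $\sigma$ in every round adds at most $\log 2$ to the regret.
\end{remark}

\appendix

\section{A Variant with a Linear Objective} \label{app_sdp}

The objective of VB-FTRL is convex but not linear.
This supplement goes beyond \citep{Tseng2023} and attains the same regret rate with one linear semidefinite program per round.
The algorithm is modeled on the method of inscribed ellipsoids \citep{Tarasov1988}, and the comparison of two ellipsoids through their means is modeled on \citet{Khachiyan1990}.
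The constraint \eqref{eq_lmi} is familiar from robust semidefinite programming \citep{BenTal1998}.

\subsection{Algorithm}

Regard the Hermitian matrices as a real Euclidean space of dimension $n = d^2$, with inner product $\langle A, X \rangle = \tr(AX)$ and an orthonormal basis $E_1, \ldots, E_n$.
Let $[X]$ denote the operator $A \mapsto \langle A, X \rangle X$.
A state $\rho \in \Dp$ and a positive definite operator $\Sigma = \sum_i [X_i]$ form an \emph{admissible pair} if
\begin{equation} \label{eq_lmi}
\sum_i X_i \rho^{-1} X_i \leq \rho, \quad \text{or equivalently} \quad
\begin{pmatrix} \rho & \mathbf{X}^* \\ \mathbf{X} & I \otimes \rho \end{pmatrix} \geq 0,
\end{equation}
where $\mathbf{X}$ is the block column formed by the $X_i$.
The sum equals $\sum_{j,k} \langle E_j, \Sigma E_k \rangle E_j \rho^{-1} E_k$, so it does not depend on the decomposition of $\Sigma$.
For $A \geq 0$, the Cauchy--Schwarz inequality gives $\langle A, X_i \rangle^2 \leq \langle A, \rho \rangle \langle A, X_i \rho^{-1} X_i \rangle$.
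Hence every admissible pair satisfies
\[
Q_A(\rho,\Sigma) \coloneqq \langle A, \rho \rangle^2 - \langle A, \Sigma A \rangle \geq 0.
\]
In round $t$, the algorithm finds an admissible pair $(\rho_t, \Sigma_t)$ maximizing $W_{t-1}$ and plays $\rho_t$, where
\[
W_t(\rho,\Sigma) \coloneqq (\det\Sigma)^{32} \prod_{\tau=1}^t Q_{A_\tau}(\rho,\Sigma).
\]

To maximize $W_t$, write $\Sigma = B^2$ and $X_i = B E_i$.
The variables are $\rho \in \Dd$, a symmetric operator $B \geq 0$, and numbers $s_1, \ldots, s_t \geq 0$.
The constraints are the block inequality in \eqref{eq_lmi} and $(s_\tau^2 + \lVert B A_\tau \rVert^2)^{1/2} \leq \langle A_\tau, \rho \rangle$.
The objective is $(\det M)^{1/m}$, where $M$ is the block diagonal matrix of order $m = 32n + t$ made of $32$ copies of $B$ and the $s_\tau$.
For the best $s_\tau$, we have $\det M = \sqrt{W_t}$.
Second-order cones and the set $\{ (M,h) : M \geq 0, \ h \leq (\det M)^{1/m} \}$ have explicit representations of polynomial size by linear matrix inequalities with auxiliary variables \citep[Section 4.2]{BenTal2001}.
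So this is a linear semidefinite program of size polynomial in $d$ and $t$.

The maximum is attained, by compactness.
It is positive, as one sees by taking $\rho = I/d$ and $B$ a small multiple of the identity.
At a maximizer, the $X_i$ therefore span the Hermitian matrices.
The block inequality makes them all vanish on $\ker\rho$, so $\rho \in \Dp$ and the pair is admissible.

\subsection{Regret Analysis}

\begin{theorem}
This algorithm satisfies $\regret_T \leq 64 d^2 \log(T+d) + d + 1$.
\end{theorem}

\begin{proof}
Let $(\rho,\Sigma)$ and $(\rho',\Sigma')$ be the chosen maximizers of $W_{t-1}$ and $W_t$.
Simultaneous diagonalization gives a basis $X_1, \ldots, X_n$ and numbers $b_i > 0$ with $\Sigma = \sum_i [X_i]$ and $\Sigma' = \sum_i b_i^2 [X_i]$.
Put $\bar\rho \coloneqq (\rho + \rho')/2$, expand $\delta \coloneqq (\rho' - \rho)/2$ as $\sum_i \delta_i X_i$, and define
\[
\Gamma_1 \coloneqq \sum_i \frac{(1+b_i)^2}{4} [X_i], \qquad \Gamma_2 \coloneqq \sum_i b_i [X_i] + \frac{1}{2} [\delta].
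\]

\emph{Both pairs $(\bar\rho, \Gamma_k)$ are admissible.}
For $k = 1$, average the two block inequalities.
For $k = 2$, note that \eqref{eq_lmi} is invariant under congruence, so in checking it we may assume $\bar\rho = I$.
Then $\rho = I - \delta$ and $\rho' = I + \delta$ commute.
Set $G \coloneqq (I - \delta^2)^{1/2}$ and $Z \coloneqq \sum_i b_i X_i^2$.
By \eqref{eq_lmi}, the block columns $C = (\rho^{-1/2} X_i \rho^{-1/2})_i$ and $C' = (b_i \rho'^{-1/2} X_i \rho'^{-1/2})_i$ are contractions.
Hence so is $C^* (I \otimes G) C' = \rho^{-1/2} Z \rho'^{-1/2}$, which is similar to the Hermitian matrix $G^{-1/2} Z G^{-1/2}$.
Thus $Z \leq G \leq I - \delta^2/2$, as required.

\emph{Comparison with the maximizer.}
For $A \geq 0$, let $u = \langle A, \rho \rangle$, $u' = \langle A, \rho' \rangle$, $p_i = \langle A, X_i \rangle$, and $p_i' = b_i p_i$.
The values of $Q_A$ at the two maximizers are $q = u^2 - \lVert p \rVert^2$ and $q' = u'^2 - \lVert p' \rVert^2$.
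Cauchy--Schwarz, applied to $(p, \sqrt{q})$ and $(p', \sqrt{q'})$, gives $\beta \coloneqq uu' - \sum_i p_i p_i' \geq \sqrt{qq'}$.
Therefore both
\[
Q_A(\bar\rho,\Gamma_1) = \frac{q + q' + 2\beta}{4} \quad \text{and} \quad Q_A(\bar\rho,\Gamma_2) = \beta + \frac{(u'-u)^2}{8}
\]
are at least $\sqrt{qq'}$.
Define $r \geq 1$ by $W_{t-1}(\rho,\Sigma) = r^{64} \, W_{t-1}(\rho',\Sigma')$.
From $W_{t-1}(\bar\rho,\Gamma_k) \leq W_{t-1}(\rho,\Sigma)$ we now get $\det\Gamma_k \leq r \sqrt{\det\Sigma \det\Sigma'}$, that is,
\[
\prod_i \frac{(1+b_i)^2}{4 b_i} \leq r, \qquad 1 + \frac{1}{2} \sum_i \frac{\delta_i^2}{b_i} \leq r.
\]

\emph{One round.}
Every factor of the product is at least $1$, so $\max\{b_i, 1/b_i\} \leq 4r$.
Take $A = A_t$ and put $c \coloneqq 32 r (r-1)$.
By Cauchy--Schwarz,
\[
(u'-u)^2 = 4 \Bigl( \sum_i \delta_i p_i \Bigr)^2 \leq 8 (r-1) \sum_i b_i p_i^2 \leq c \min\{ \lVert p \rVert^2, \lVert p' \rVert^2 \}.
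\]
Since $\lVert p \rVert \leq u$,
\begin{align*}
q' &= u^2 + (u'-u)^2 + 2u(u'-u) - \lVert p' \rVert^2 \\
&\leq (1+c) u^2 + 2 \sqrt{c} \, u \lVert p' \rVert - \lVert p' \rVert^2 \leq (1+2c) u^2 \leq r^{64} u^2.
\end{align*}
The last step holds because $\sum_{j=0}^{63} r^j \geq 64 r$, by the arithmetic--geometric mean inequality.
Multiplying by $W_{t-1}(\rho',\Sigma')$ yields
\[
\max W_t \leq (\tr(A_t \rho_t))^2 \max W_{t-1}.
\]

\emph{Telescoping.}
Every admissible pair has $\tr\Sigma = \sum_i \tr X_i^2 \leq \sum_i \tr(X_i \rho^{-1} X_i) \leq 1$.
Thus $\max W_0 \leq 1$, and $\sum_t f_t(\rho_t) \leq -\frac{1}{2} \log \max W_T$.
Take $\sigma$ from \eqref{eq_comparator}, $\varepsilon = 1/(T+d)$, and $X_i = \varepsilon^2 E_i$.
The pair $(\sigma, \varepsilon^4 I)$ is admissible, because $\sum_i X_i \sigma^{-1} X_i \leq d^2 \varepsilon^3 I \leq \varepsilon I \leq \sigma$.
As $\varepsilon \lVert A_t \rVert \leq \langle A_t, \sigma \rangle$ and $(1-\varepsilon^2)^T \geq 1 - T\varepsilon^2 \geq 3/4$, we have
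\[
W_T(\sigma, \varepsilon^4 I) \geq \frac{3}{4} \, \varepsilon^{128 d^2} \prod_{t=1}^T \langle A_t, \sigma \rangle^2.
\]
Taking logarithms and applying \eqref{eq_comparator} finishes the proof.
\end{proof}

\end{document}
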